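\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\Qh}{\widehat Q}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\title{UCT with Transpositions Does Not Converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
UCT plans by running an upper confidence bound rule at every state and averaging the returns it observes. In its original formulation for Markov decision processes (MDPs), all paths that reach a state at the same depth share that state's statistics. The original convergence proof is known to have a gap, but eventual convergence is widely assumed. We show that it fails. For every exploration constant, there is a deterministic MDP of horizon five on which UCT never plays an optimal trajectory, has linear regret, and eventually always recommends the wrong action. The same construction defeats the polynomial bonus and the PUCT bonus. For UCT, the failure extends to two-player games with terminal payoffs, and to random tie-breaking with probability arbitrarily close to one. The cause is synchronization: a rarely used path can reach a shared state only at the moments when that state explores. Randomly delaying exploration restores almost sure convergence on every finite-horizon problem.
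\end{abstract}

\section{Introduction}

The upper confidence bound (UCB) rule is a standard solution to the multi-armed bandit problem \cite{auer}. UCT \cite{ks} extends it to multi-stage decisions by placing one UCB learner at each state, and it underlies much of Monte Carlo tree search \cite{browne}. The guarantee usually quoted for UCT is consistency: with enough simulations, it finds an optimal action. The algorithm has three features, each harmless alone.

\begin{enumerate}
\item \textbf{Shared Statistics:} Counts and averages are indexed by state and depth. Different paths to the same state, called transpositions, use the same learner.
\item \textbf{Averaged Returns:} An action is valued by the episodes that used it, including any exploration that occurred later in those episodes.
\item \textbf{Predictable Exploration:} Apart from ties, the past determines when each learner explores.
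\end{enumerate}
A learner explores on a vanishing fraction of its visits. Those visits may nevertheless include every visit that arrives along one particular edge. We ask whether this can go on forever and hide the optimal policy.

\head{Related Work.}
The main theorem of Kocsis and Szepesv\'ari \cite{ks} asserts that, in a finite-horizon MDP, UCT has bias $O(\log n/n)$ and polynomially vanishing error probability. Shah, Xie and Xu \cite{shah} identified a gap in its concentration argument and proved convergence on trees for a polynomial bonus; see also \cite{dam}. Known lower bounds concern speed. UCT and its variants can need super-exponential time in the depth to find the best leaf of a tree \cite{cm,om}, and a UCB learner placed above other UCB learners can have nearly linear expected regret \cite{amm}. These bounds are compatible with eventual convergence.

Childs, Brodeur and Kocsis \cite{childs} compare ways of using transpositions. We study the basic one, which stores statistics on edges and updates the path just played. Defects are known for other schemes, which update all ancestors or let a shared node's counts hide information from its parents \cite{ucd,czech}. Graph search with Bellman-type bounds has its own guarantees \cite{leurent}. The closest work is by Dong, Wang and Ross \cite{dong}, who study state-indexed UCB with averaged returns under the name Monte Carlo UCB. They conjecture that it fails on some MDP, and state almost sure convergence for a class that includes finite-horizon MDPs. For the rule defined below, with a fixed initial state, we show that failure does occur, and already at finite horizon. A finite-horizon guarantee for this rule therefore needs a further hypothesis.

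Identical UCB learners are known to move in lockstep in simultaneous-move games and in pricing \cite{shafiei,hansen}. Our constructions use that idea within a single-agent problem.

\head{Our Contributions.}
\begin{enumerate}
\item We prove that UCT with transpositions is inconsistent for every exploration constant. So are its polynomial and PUCT variants. The examples are deterministic and have horizon five.
\item For UCT, we show that the failure needs neither intermediate rewards nor a fixed tie-breaking order.
\item We give a small modification that is always consistent and still takes suboptimal actions only logarithmically often, almost surely.
\end{enumerate}

\head{Paper Organization.}
Section 2 defines the model and the algorithm. Section 3 states and proves the results. Section 4 concludes.

\section{Methodology}

\head{Problem Formulation.}
A finite-horizon MDP is a finite layered graph with root $r$. Each nonterminal state has a finite ordered list of actions. An action pays a reward in $[0,1]$ and leads to a state in the next layer; both may be random. In a game, some states belong to a minimizing player. We write $V^*$ and $Q^*$ for the optimal values. Every episode starts at $r$. In an MDP, the regret $R_n$ is $nV^*(r)$ minus the total reward of the first $n$ episodes.

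In our examples some edges skip layers. They are to be padded with private, single-action, zero-reward states, which affect no decision. The algorithm has three components.

\head{1. Statistics:}
$N(v)$ is the number of earlier visits to $v$, and $N(v,a)$ is the number of those that took action $a$. The mean $\Qh(v,a)$ averages, over those $N(v,a)$ episodes, the reward collected from $v$ onward.

\head{2. Exploration Bonus:}
For a constant $c>0$, we consider
\[
\text{(L)}\ \ b(N,m)=c\sqrt{\frac{\ln N}{m}},\qquad
\text{(P)}\ \ b(N,m)=\frac{cN^{1/4}}{\sqrt m},\qquad
\text{(Z)}\ \ b(N,m)=\frac{c\sqrt N}{1+m}.
\]
Bonus (L) defines UCT \cite{ks}. Bonus (P) is from \cite{shah}. Bonus (Z) is the PUCT bonus of \cite{silver} with equal prior weights.

\head{3. Action Selection:}
At $v$, the algorithm takes an action that maximizes the \emph{index}
\begin{equation}\label{rule}
\Qh(v,a)+b\big(N(v),N(v,a)\big),
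\end{equation}
where untried actions have index $+\infty$. A minimizing state uses $-\Qh$. The recommendation at the root is the action with the best mean or the action with the largest count. Our results hold for both choices.

\head{Two Elementary Facts.}
Both concern a state whose number of visits $N$ grows.

\smallskip\noindent
(F1) \emph{Every action's count tends to infinity.} For fixed $m$, we have $b(N,m)-b(N,m+1)\to\infty$. Returns are bounded, so for large $N$ any action with count at most $m$ beats every action with count above $m$.

\smallskip\noindent
(F2) \emph{Under (L), suppose there are two actions whose means converge to limits that differ by $g>0$. Then the worse action has count $(1+o(1))c^2g^{-2}\ln N$.} It is chosen only if its bonus is at least $g-o(1)$, which gives the upper bound. The better action's bonus then vanishes, so the worse one is chosen whenever its bonus exceeds $g+o(1)$.

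\smallskip\noindent
The speeds of convergence in these facts depend only on the bonus, the number of actions, the range of the returns and, in (F2), on $g$ and the speed at which the means converge.

\section{Theoretical Results}

Theorem \ref{main} gives the basic counterexample, in which three learners stay exactly in step. Theorem \ref{game} transfers it to games. Theorem \ref{random} handles random tie-breaking by a different mechanism, in which one learner is made to wait for another. Theorem \ref{repair} gives the repair.

\begin{theorem}\label{main}
\textbf{(Non-Convergence with Transpositions):}
Fix any of the bonuses (L), (P), (Z) and any $c>0$. Break ties in favor of the first action. There are $\rho>0.15$ and a deterministic MDP of horizon $5$ with two root actions, where $Q^*(r,1)=1$ and $Q^*(r,2)=1+\rho$, such that no episode earns more than $1$ and
\[
\Qh(r,1)\to1,\qquad \Qh(r,2)=\rho,\qquad N(r,2)=o(n).
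\]
In particular, $R_n\ge\rho n$ for all $n$, and the recommendation is wrong for all large $n$.
\end{theorem}

\begin{proof}
Let $g=2^{-1/2}$ for (L) and (Z), let $g=2^{-1/4}$ for (P), and put $\rho=1-g$. The integer $M$ is chosen in Step 4. In the table, ``stop'' ends the episode, and unlisted rewards are zero.
\begin{center}
\begin{tabular}{cl}
\toprule
State & Actions, in order\\
\midrule
$r$ & go to $s$; go to $z$ with reward $\rho$\\
$s$ & go to $e$; go to $f$\\
$e$ & stop with reward $1$; go to $x$\\
$f$ & go to $u$; go to $y$\\
$u$ & stop with reward $1$; stop\\
$x$ & $M+1$ actions: the last goes to $u$, and the others stop\\
$y$ & $M$ actions: the last stops, and the others go to $u$\\
$z$ & $2M$ actions: the $M$-th goes to $x$, and the others stop\\
\bottomrule
\end{tabular}
\end{center}
The layers are $\{r\},\{s,z\},\{e,f\},\{x,y\},\{u\}$. The path $r,z,x,u$ can earn $1+\rho$, while $V^*(s)=1$.

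Let $\mathcal B$ be the two-armed bandit whose first arm pays $1$ and whose second pays $0$. Set $\omega_i=1$ if rule \eqref{rule} takes the second arm at its $i$-th play of $\mathcal B$, and $\omega_i=0$ otherwise. Let $k(i)=\omega_1+\dots+\omega_i$.

We first analyze an \emph{ideal run}, in which $u$ is removed. The action from $f$ to $u$ instead stops with reward $1$, and the actions from $x$ or $y$ to $u$ stop with reward $0$. A use of any of these actions is a \emph{call}. In the ideal run, $x,y,z$ see only zero returns, so each cycles through its actions in order. The states $e$ and $f$ each play $\mathcal B$. The behavior of $r,s,e,f$ does not depend on $M$. We will show that the real run equals the ideal run.

\head{Step 1: Counting Exploratory Actions.}
Let $\psi(N)=\ln(N+1)$ for (L), and $\psi(N)=\sqrt N$ otherwise. Consider a two-action state whose second action always returns $q$. Suppose the first $i$ returns of its first action sum to $(q+h)i+O(\psi(i))$, where $h>0$. We claim that after $N$ visits the second action has count
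\begin{equation}\label{count}
m=\varphi_h(N)+O(1),\qquad
\varphi_h(N)=
\begin{cases}
c^2h^{-2}\ln N&\text{(L)},\\
c^2h^{-2}N^{1/2}-2c^3h^{-3}N^{1/4}&\text{(P)},\\
ch^{-1}N^{1/2}&\text{(Z)}.
\end{cases}
\end{equation}
By (F1), the first mean tends to $q+h$. For large $N$, the second action is therefore chosen only if $b(N,m)\ge h/2$, so $m=O(\psi(N))$. In the three cases, the first action's index then exceeds $q$ by
\[
h+O\big(\sqrt{\ln N/N}\big),\qquad h+cN^{-1/4}+O(N^{-1/2}),\qquad h+O(N^{-1/2}).
\]
Compare these with $b(N,m)$ and solve for $m$. For some constant $C$ and all large $N$, the second action is chosen if $m<\varphi_h(N)-C$ and is not chosen if $m>\varphi_h(N)+C$. The increments of $\varphi_h$ eventually lie in $[0,1]$, which proves \eqref{count}. In particular, $k(i)=\varphi_1(i)+O(1)$.

\head{Step 2: The State $s$ Eventually Balances Its Actions.}
After $N$ visits to $s$, either of its actions, when it has count $i$, has index
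\[
I_N(i)=1-k(i)/i+b(N,i).
\]
Since $k$ is nondecreasing,
\[
I_N(i)-I_N(i+1)\ \ge\ b(N,i)-b(N,i+1)-\frac{k(i)}{i(i+1)}.
\]
We claim that the right side is positive for all $1\le i<N$ once $N$ is large.

For (L) and (P), write $b(N,i)=\lambda(N)/\sqrt i$, where $\lambda(N)\to\infty$. The difference of bonuses is at least $\lambda(N)/(2\sqrt i\,(i+1))$. The claim follows because $k(i)/\sqrt i$ is bounded.

For (Z), we need $k(i)(1+2/i)<c\sqrt N$. Suppose $k(i)\ge2$, and let the $k(i)$-th use of the second arm of $\mathcal B$ come after $N'<i$ plays. The first arm's count was then at most $N'-1$. Comparing the two indices gives
\[
\frac{c\sqrt i}{k(i)}\ \ge\ \frac{c\sqrt{N'}}{k(i)}\ \ge\ 1+\frac{c}{\sqrt{N'}}\ \ge\ 1+\frac c{\sqrt i}.
\]
This suffices when $i>4/c^2$. The finitely many remaining $i$ are covered by taking $N$ large.

Hence there is $N_0$ such that, after $N_0$ visits, $s$ always takes a least-used action. Consequently $|N(e)-N(f)|$ is bounded, and
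\begin{equation}\label{order}
\text{for $i\ge N_0$, the $i$-th visits to $e$ and $f$ both precede both $(i+1)$-th visits.}
\end{equation}

\head{Step 3: The Root Explores Twice as Often as $e$.}
During the first $n$ episodes, let $m_n$ count the moves from $r$ to $z$, and let $\kappa_n$ count the moves from $e$ to $x$. The first $i$ returns through $s$ sum to $i-O(\psi(i))$. Step 1, with $q=\rho$ and $h=g$, gives $m_n=\varphi_g(n)+O(1)$.

By Step 2, $N(e)=n/2+O(\psi(n))$. Since $\varphi_1'(n)=O(\psi(n)/n)$ and $\psi(n)^2=O(n)$,
\[
\kappa_n=k(N(e))=\varphi_1(n/2)+O(1).
\]
In each of the three cases, our choice of $g$ gives $\varphi_g(n)=2\varphi_1(n/2)+O(1)$. So there is a constant $B$, independent of $M$, such that
\begin{equation}\label{res}
|m_n-2\kappa_n|\le B\qquad\text{for all }n.
\end{equation}

\head{Step 4: Episodes through $z$ Never Make a Call.}
Choose $M>\max(B,N_0+1)$. The $j$-th move from $z$ to $x$ occurs in an episode $n$ with $m_n=(2j-1)M$. By \eqref{res}, $(j-1)M<\kappa_n<jM$ at that time.

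Thus exactly $j$ moves from $z$ to $x$ precede the $jM$-th move from $e$ to $x$. That move is therefore visit number $j(M+1)$ to $x$. These are exactly the visits on which $x$ takes its last action. So $x$ makes a call on every $M$-th arrival from $e$, and never on an arrival from $z$.

\head{Step 5: The Real Run Equals the Ideal Run.}
Say that $i$ is \emph{special} if $\omega_i=1$ and $M$ divides $k(i)$. Consider the two episodes that contain the $i$-th visit to $e$ and the $i$-th visit to $f$.
\begin{itemize}
\item If $\omega_i=0$, only the episode through $f$ makes a call, and it receives $1$.
\item If $\omega_i=1$ and $i$ is not special, only the episode through $f$ makes a call. It does so from $y$ and receives $0$.
\item If $i$ is special, then $y$ stops. Only the episode through $e$ makes a call. It does so from $x$ and receives $0$.
\end{itemize}
Each $i$ thus accounts for exactly one call, which receives $1-\omega_i$. By Step 4 there are no other calls.

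The call for $i$ precedes the call for $i+1$. This is clear if both pass through $e$ or both pass through $f$. Otherwise one of $i,i+1$ is special, so $i+1\ge M$ and \eqref{order} applies. The calls therefore receive $1-\omega_1,1-\omega_2,\dots$ in chronological order.

In the real MDP, $u$ plays $\mathcal B$ whatever path reaches it. Its $i$-th visit pays exactly $1-\omega_i$. By induction on episodes, the two runs coincide. No episode collects both $\rho$ and $1$, and the remaining claims follow from Step 3.
\end{proof}

\head{Remarks:}

\noindent 1) Scaling the rewards and $c$ by the same factor leaves the run unchanged. The theorem therefore also holds, with a rescaled gap, when total returns must lie in $[0,1]$. The horizon does not depend on $c$, so the horizon-dependent constant prescribed in \cite{ks} is covered.

\noindent 2) For (Z), dividing the bonus by the number of actions, as a uniform prior does, changes nothing in the proof. The states $x,y,z$ cycle for any constant, and the other five states have two actions each.

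\noindent 3) Two actions per state suffice if the horizon may depend on $c$. Take $M$ to be a large power of two. Give $x$ exactly $2M$ actions, and let actions $M/2+1,\dots,3M/2$ of $z$ lead to $x$. By \eqref{res}, the $jM$-th arrival from $e$ is then visit $2jM$ to $x$, so the conclusion of Step 4 holds. Now replace each of $x,y,z$ by a complete binary tree, which visits its leaves cyclically when all returns are zero.

\head{Implication.}
For statistics indexed by state and depth, the convergence theorem of \cite{ks} is false even with its rates removed. Every edge of the optimal path is used infinitely often, yet the path is never played. Sharing is essential here. If the example is unfolded into a tree, each edge sees every visit to its successor, and convergence follows by induction from the leaves.

\begin{theorem}\label{game}
\textbf{(Non-Convergence in Games with Terminal Payoffs):}
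Use bonus (L) with any $c>0$, and break ties in favor of the first action. There is a deterministic two-player zero-sum game, with payoffs in $[0,1]$ paid only at the end, in which the maximizer can force payoff $1$ but UCT recommends a move of value $0.9$ for all large $n$.
\end{theorem}

\begin{proof}
Keep the states $s,e,f,u,x,y,z$, all maximizing, and replace the root as follows.
\begin{itemize}
\item The maximizing root moves to $p$ or to $w$.
\item The minimizing state $p$ stops with payoff $0.9$ or moves to $s$.
\item The maximizing state $w$ stops with payoff $2^{-1/2}$ or moves to $z$.
\end{itemize}
Then $V^*(p)=0.9$ and $V^*(w)=1$.

In the ideal run, the mean return through $s$ tends to $1$, and every return through $z$ is $0$. By (F2) at $p$ and at $w$, the two root means tend to $0.9$ and $2^{-1/2}$. By (F2) at the root and at $p$, both $N(w)$ and $N(s)$ are $\Theta(\ln n)$. Steps 1 and 2 above then show that the number $m_n$ of visits to $z$ and the number $\kappa_n$ of moves from $e$ to $x$ satisfy
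\[
m_n=2c^2\ln\ln n+O(1),\qquad \kappa_n=c^2\ln\ln n+O(1).
\]
So \eqref{res} holds with $B$ independent of $M$. Steps 4 and 5 apply unchanged, and the real run equals the ideal run.
\end{proof}

\head{Implication.}
With a transposition table, the value computed by UCT need not approach the minimax value, even when every terminal position is evaluated exactly.

\begin{theorem}\label{random}
\textbf{(Non-Convergence under Random Tie-Breaking):}
Use bonus (L). Let each state try its untried actions in uniformly random order, and let all other ties be broken in any way, for example uniformly at random. For every $c>0$ and $\delta\in(0,1)$, there is a deterministic MDP of horizon $7$, with returns in $[0,1]$, on which the following holds with probability at least $1-\delta$: no episode is optimal, $R_n=\Omega(n)$, and the recommendation is wrong for all large $n$.
\end{theorem}

\begin{proof}
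We describe the MDP by costs in $[-1,2]$. After padding all paths to length $7$, replace each cost $\xi$ by the reward $(2-\xi)/R$, with $R\ge21$. Running with constant $c$ on these rewards is the same as running with constant $Rc$ on the negated costs. We may therefore assume that $c\ge1$ and that $c$ avoids any given countable set.

Let $\mathcal C$ be the two-armed bandit with costs $0$ and $1/4$. Exclude the countably many $c$ for which its indices can tie after both arms have been tried. For $k\ge2$, the number $J(k)$ of costly pulls in its first $k$ plays is then deterministic. Let $t_j$ be the play on which the $(j+1)$-th costly pull occurs. Put $\theta=\exp(1/(16c^2))$, and fix $g\in(0,1/4]$ such that $g^2$ is not an integer power of $\theta$.

For integers $M,M'\ge2$ chosen in Step 7, define
\[
1/\gamma=60+16/M,\qquad \beta=\exp(4\gamma/c^2),\qquad 1/\alpha=15-1/\beta .
\]
Thus $\gamma\in[1/76,1/60]$, $\beta\in[1,1.07]$ and $\alpha\in[1/15,1/14]$. A \emph{free} action stops at cost $0$. An \emph{$(a,d)$-arm} costs $a$ and leads to a private state with two stopping actions, of costs $0$ and $d$.
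\begin{center}
\begin{tabular}{cl}
\toprule
State & Actions (unlisted costs are zero)\\
\midrule
$r$ & go to $s$; go to $w$ at cost $g$\\
$s$ & go to $e$; go to $u$\\
$e$ & free; go to $x$ at cost $1$; stop at cost $\alpha$; one $(\beta,\gamma)$-arm\\
$u$ & free; sixteen $(1,1/4)$-arms\\
$x$ & free; go to $z$ at cost $1/4$\\
$z$ & $M-1$ free actions; go to $u$ at cost $-1$\\
$w$ & free; go to $z'$ at cost $1/4$\\
$z'$ & $M'-1$ free actions; go to $x$\\
\bottomrule
\end{tabular}
\end{center}
The least cost through $s$ is $0$. The path $r,w,z',x,z,u$ can achieve cost $g-1/2\le-1/4$.

Call an episode \emph{regular} if both of the following hold.
\begin{enumerate}
\item[(i)] If it enters $x$ from $z'$, it then takes the free action.
\item[(ii)] If it enters $u$ from $z$, it then incurs cost exactly $1$.
\end{enumerate}
A regular episode has nonnegative total cost. While all episodes are regular, $z$ and $z'$ see only zero returns, so each uses every action once per block of $M$ or $M'$ visits. Also, $x$, $w$ and the private states below $u$ each play $\mathcal C$.

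In Steps 1--6 we assume that the first $n$ episodes are regular, with $n$ large, and examine the next one. All asymptotic estimates are uniform in $M$, $M'$ and the tie-breaking. Let $i$ be the number of earlier moves from $z'$ to $x$, and let $\sigma$ be the number of earlier moves from $z$ to $u$.

\head{Step 1: Thresholds.}
Consider $e$, $u$, $x$, $w$ or a private state after $N$ visits, and put $\ell=c^2\ln N$. Each non-free action has all its costs-to-go in an interval $[a,a']$ with $1/76\le a\le a'\le2a$. Its \emph{record} is the pair $(k,\Lambda)$ of its count and total cost. With $T=\Lambda^2/k$, its index is
\[
\big(\sqrt\ell-\sqrt T\big)/\sqrt k .
\]
The free action has positive index, so the action is taken only when $T<\ell$. As $T\ge a^2k$, we get $k=O(\ln N)$.

A pull of cost $\xi$ replaces $T$ by $(\Lambda+\xi)^2/(k+1)$. This is a strict increase, because $2\xi\ge\Lambda/k$, and the increase is at most $2a'^2$. In particular:
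\begin{equation}\label{mono}
\text{at fixed $\ell$, if a record has positive index, every earlier record has a larger index.}
\end{equation}
The free action was taken in one of the last $O(\ln N)$ visits, when its index was $O(\sqrt{\ln N/N})$. Comparing indices at that visit gives the lower bound in
\begin{equation}\label{thr}
\ell-o(1)\le T\le\ell+2a'^2 .
\end{equation}
If the action is about to be taken, then $T=\ell+o(1)$. Applied to $\mathcal C$, this yields $t_j=(1+o(1))\theta^j$.

Finally, suppose $\Lambda=ak+S$ with $S=O(\ln k)$. The identity $T=a\Lambda+aS+S^2/k$ gives
\begin{equation}\label{cost}
\Lambda=T/a-S+o(1),\qquad k=(1+o(1))\ell/a^2 .
\end{equation}

\head{Step 2: Visit Counts.}
By Step 1, $\sigma=O(\ln N(s))$. An action of $s$ with count $m$ has total cost $O(\ln(m+\sigma+2))$. This is $o(\sqrt{m\ln N(s)})$ uniformly in $m\ge1$, so the action's index is $1-o(1)$ times its bonus. Hence $s$ takes the less-used action whenever the ratio of the counts exceeds $1+o(1)$. Both counts are therefore $(1/2+o(1))N(s)$.

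The mean costs at the root tend to $0$ and $g$. By (F2),
\[
N(w)=(1+o(1))c^2g^{-2}\ln n,\qquad N(e)=(1/2+o(1))n .
\]
Thus $i\le J(N(w))=O(\ln\ln n)$.

From now on, $(k,\Lambda)$ denotes the record of the action from $e$ to $x$. By \eqref{thr}, $k=\Theta(\ln n)$. By (i), $\Lambda=k+J(k+i)/4$. So \eqref{cost} gives $k=(1+o(1))c^2\ln n$, and
\[
N(x)=k+i=(1+o(1))g^2N(w).
\]

\head{Step 3: Condition (i) Persists.}
If the next episode reaches $z'$, then $N(w)=(1+o(1))\theta^j$ for some integer $j$. Hence $N(x)=(1+o(1))g^2\theta^j$. For $x$ to take its costly action, we would need $N(x)=(1+o(1))\theta^{j'}$ for an integer $j'$. By the choice of $g$, this is impossible for large $n$.

\head{Step 4: Balancing the Costs.}
Suppose that the next episode goes through $s,e,x,z$ to $u$, and assume $i\ge1$. Write $N=N(e)$ and $\ell=c^2\ln N$. Then $k+i+1=t_j$, where $j=J(k+i)$.

Since $1\le i=O(\ln k)$ and $t_{j-1}/t_j\to1/\theta$, we have $t_{j-1}\le k<k+1<t_j$. Hence $J(k)=J(k+1)=j$. So an arm of $u$ with count $k$ has the same record $(k,\Lambda)$, and its next pull costs exactly $1$. It remains to show that $u$ is about to pull such an arm.

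Since $t_j=(1+o(1))\ell$, Step 1 gives
\[
j=16c^2\ln\ell+o(1),\qquad \Lambda=\ell-4c^2\ln\ell+o(1).
\]
We estimate the total costs of the other two non-free actions of $e$ by \eqref{thr} and \eqref{cost}, applying \eqref{thr} also at the private state. They are
\[
\frac\ell\alpha\qquad\text{and}\qquad\frac\ell\beta-\frac{c^2}\gamma\ln\frac{\ell}{\beta^2},
\]
with a combined error of at most $2\alpha+2(\beta+\gamma)^2/\beta+2\gamma+o(1)<2.7$. By the choice of $\alpha,\beta,\gamma$, these two expressions sum to
\[
15\ell-(60+16/M)c^2\ln\ell+8=15\Lambda-j/M+8+o(1).
\]
The state $z$ has had $j$ visits, so $|\sigma-j/M|\le1$. Let $L_e$ and $L_u$ be the total costs recorded by the two actions of $s$. Then
\begin{equation}\label{balance}
\big|L_e-(16\Lambda+8-\sigma)\big|\le4,\qquad
L_u=(\text{total cost of the sixteen arms})-\sigma,
\end{equation}
where the second equation uses (ii).

\head{Step 5: When $u$ Explores.}
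Arms of $u$ with equal counts of at least $2$ have equal records. By \eqref{mono}, once all sixteen counts reach $2$, only a least-used arm can be pulled. By (F1), the counts then eventually differ by at most one.

The advantage of the record $(k,\Lambda)$ over the free action, at a state with $\nu$ visits of which $\nu_0$ were free, is
\[
c\sqrt{\ln\nu}\,\big(k^{-1/2}-\nu_0^{-1/2}\big)-\Lambda/k .
\]
Once this is nonnegative, it strictly increases with $\nu$ for as long as $\nu_0$ is unchanged. So the sixteen arms pass from count $k$ to count $k+1$ on sixteen consecutive visits to $u$. It suffices to rule out two cases: all counts are at most $k$, or all counts are at least $k+1$.

Let $F(\nu)$ be the displayed advantage with $\nu_0$ replaced by $\nu$. At both $e$ and $u$ we have $\nu_0=\nu-O(\ln\nu)$. The advantage is thus at most $F(\nu)$, and on $[N/2,2N]$ it is at least $F(\nu)-O(N^{-3/2}\ln^2N)$. The function $F$ is negative on $[1,k]$ and increasing on $[k,\infty)$. On $[N/2,2N]$ its derivative is $\Omega(1/(N\ln N))$.

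Since $e$ now moves to $x$, we have $F(N)\ge0$. The last free action at $e$ was taken after $N'=N-O(\ln N)$ visits. Using \eqref{mono} at that visit gives $F(N')\le O(N^{-3/2}\ln^2N)$. Hence the advantage is negative for $\nu\le N-N^{1/4}$ and positive for $N+N^{1/4}\le\nu\le2N$. All but $O(\ln N)$ of the first $2N$ visits to $u$ are free. Using \eqref{mono} again, we conclude:
\begin{equation}\label{window}
\begin{aligned}
\text{all counts at most }k\ &\Longrightarrow\ N(u)\le N+2N^{1/4},\\
\text{all counts at least }k+1\ &\Longrightarrow\ N(u)\ge N-N^{1/4}.
\end{aligned}
\end{equation}

\head{Step 6: Condition (ii) Persists.}
An action of $s$ with count $m$ and total cost $L$ has index $-L/m+c\sqrt{\ln N(s)/m}$. By Step 2, all counts compared below lie in $[N/2,2N]$, and $L=O(\ln N)$. In this range the index decreases in $m$, with slope $O(N^{-3/2}\sqrt{\ln N})$. Lowering $L$ by $1$ raises it by at least $1/(2N)$. So $s$ strictly prefers an action whose total cost is lower by at least $1$ and whose count is higher by at most $2N^{1/4}$.

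Suppose all sixteen counts are at most $k$. By \eqref{balance}, $L_u\le16\Lambda-\sigma\le L_e-4$. By \eqref{window}, the action from $s$ to $u$ has count at most $N+2N^{1/4}$. Then $s$ would now move to $u$ instead of $e$, a contradiction.

Suppose all sixteen counts are at least $k+1$. Then $L_u\ge16(\Lambda+1)-\sigma\ge L_e+4$. Consider the moment just before the last move from $s$ to $u$. That action had total cost at least $L_u-5/4\ge L_e+2$. By \eqref{window}, its count was $N(u)-\sigma-1\ge N-2N^{1/4}$. The action to $e$ had total cost at most $L_e$ and count at most $N$. So $s$ would have moved to $e$, again a contradiction.

Thus $u$ is partway through its sixteen consecutive pulls, and (ii) holds.

\head{Step 7: The Initial Phase.}
We have found $n_0$, independent of $M$ and $M'$, with the following property. After $n\ge n_0$ regular episodes, the next one satisfies (i), and it satisfies (ii) if $i\ge1$.

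Choose $M'\ge2n_0/\delta$. By Step 2, there is $n_1\ge n_0$, independent of $M$, such that $n_1$ regular episodes include at least $M'$ visits to $z'$, and hence give $i\ge1$. Choose $M\ge2n_1/\delta$.

With probability at least $1-\delta$, the action to $x$ is not among the first $n_0$ tried at $z'$, and the action to $u$ is not among the first $n_1$ tried at $z$. On this event, (i) is vacuous for the first $n_0$ episodes and (ii) is vacuous for the first $n_1$. By induction, every episode is regular. Each then costs at least $1/4$ more than the optimum. By Step 2, both recommendation rules eventually choose $s$.
\end{proof}

\head{Implication.}
Random tie-breaking does not restore consistency. After $u$ starts exploring, the poor returns make $s$ turn away from it. This holds $u$ in the middle of its exploration until the rare path arrives.

\begin{theorem}\label{repair}
\textbf{(Convergence with Randomly Delayed Exploration):}
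Let $\varepsilon_N\in(0,1]$ satisfy $\varepsilon_N\to0$ and $\sum_N\varepsilon_N=\infty$. At a state $v$ whose actions have all been tried, toss an independent coin. With probability $\varepsilon_{N(v)}$, follow rule \eqref{rule}; otherwise take an action with the best mean. In every finite-horizon MDP or game, almost surely, $\Qh(v,a)\to Q^*(v,a)$ for every reachable $v$ and every $a$. An action with gap $\Delta=|V^*(v)-Q^*(v,a)|>0$ is almost surely taken at most $(1+o(1))c^2\Delta^{-2}\ln n$ times under (L), and $O(\sqrt n)$ times under (P) and (Z).
\end{theorem}

\begin{proof}
The rule is greedy in the limit with infinite exploration, in the sense of \cite{singh}. We verify this and apply backward induction.

\head{Step 1: Infinite Exploration.}
At a state visited infinitely often, the coin selects rule \eqref{rule} infinitely often, almost surely. The argument for (F1) then shows that every action is taken infinitely often. By induction from the root, every reachable state is visited infinitely often.

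\head{Step 2: Convergence of the Means.}
Fix $(v,a)$, and suppose that the means converge at all deeper reachable states. Almost surely, from some time on, every action with the best mean at those states is optimal.

Let $X_j$ be the return on the $j$-th use of $(v,a)$, and let $\mathcal F_j$ be the history up to that choice. For large $j$, given $\mathcal F_j$, the probability of a suboptimal action later in the episode is at most $\sum_w\varepsilon_{N(w)}$, summed over deeper reachable states. This sum tends to zero, so $\mathbb E[X_j\mid\mathcal F_j]\to Q^*(v,a)$ almost surely. The strong law for bounded martingale differences gives $\Qh(v,a)\to Q^*(v,a)$.

\head{Step 3: Counts.}
Eventually a suboptimal action is taken only when it maximizes the index. This requires $b(N(v),N(v,a))\ge\Delta-o(1)$. Since $N(v)\le n$, the bounds follow.
\end{proof}

\head{Implication.}
Shared statistics and averaged returns can both be kept, and no extra exploration is needed asymptotically. It is enough that no path can predict the visit on which a state explores.

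\section{Conclusions}

UCT with statistics indexed by state and depth is not consistent. For every exploration constant, it can miss the optimal policy forever in a deterministic problem of constant horizon. This happens in MDPs and in games, and in MDPs it persists under random tie-breaking. With a fixed tie-breaking order, the polynomial and PUCT bonuses fail as well. Randomly delaying exploration removes the problem.

Our counterexamples rely on exact relations between rewards, and we do not claim that they survive generic perturbations or independent reward noise. It remains to determine whether the unmodified rule converges for almost every reward vector, and whether the polynomial and PUCT variants also fail under random tie-breaking.

\begin{thebibliography}{99}
\bibitem{amm} R. Arora, T. V. Marinov, and M. Mohri. Corralling stochastic bandit algorithms. \emph{AISTATS}, 2021.
\bibitem{auer} P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 47, 2002.
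\bibitem{browne} C. Browne et al. A survey of Monte Carlo tree search methods. \emph{IEEE Transactions on Computational Intelligence and AI in Games}, 4, 2012.
\bibitem{childs} B. E. Childs, J. H. Brodeur, and L. Kocsis. Transpositions and move groups in Monte Carlo tree search. \emph{IEEE Symposium on Computational Intelligence and Games}, 2008.
\bibitem{cm} P.-A. Coquelin and R. Munos. Bandit algorithms for tree search. \emph{UAI}, 2007.
\bibitem{czech} J. Czech, P. Korus, and K. Kersting. Improving AlphaZero using Monte-Carlo graph search. \emph{ICAPS}, 2021.
\bibitem{dam} T. Dam, O.-A. Maillard, and E. Kaufmann. Power mean estimation in stochastic Monte-Carlo tree search. arXiv:2406.02235, 2024.
\bibitem{dong} Z. Dong, C. Wang, and K. Ross. On the convergence of Monte Carlo UCB for random-length episodic MDPs. arXiv preprint, 2022.
\bibitem{hansen} K. T. Hansen, K. Misra, and M. M. Pai. Algorithmic collusion: Supra-competitive prices via independent algorithms. \emph{Marketing Science}, 40, 2021.
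\bibitem{ks} L. Kocsis and C. Szepesv\'ari. Bandit based Monte-Carlo planning. \emph{ECML}, 2006.
\bibitem{leurent} E. Leurent and O.-A. Maillard. Monte-Carlo graph search: The value of merging similar states. \emph{ACML}, 2020.
\bibitem{om} L. Orseau and R. Munos. Super-exponential regret for UCT, AlphaGo and variants. arXiv:2405.04407, 2024.
\bibitem{ucd} A. Saffidine, T. Cazenave, and J. M\'ehat. UCD: Upper confidence bound for rooted directed acyclic graphs. \emph{Knowledge-Based Systems}, 34, 2012.
\bibitem{shafiei} M. Shafiei, N. Sturtevant, and J. Schaeffer. Comparing UCT versus CFR in simultaneous games. \emph{IJCAI Workshop on General Game Playing}, 2009.
\bibitem{shah} D. Shah, Q. Xie, and Z. Xu. Non-asymptotic analysis of Monte Carlo tree search. arXiv:1902.05213, 2019.
\bibitem{silver} D. Silver et al. Mastering the game of Go without human knowledge. \emph{Nature}, 550, 2017.
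\bibitem{singh} S. Singh, T. Jaakkola, M. L. Littman, and C. Szepesv\'ari. Convergence results for single-step on-policy reinforcement-learning algorithms. \emph{Machine Learning}, 38, 2000.
\end{thebibliography}

\end{document}
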